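\documentclass[envcountsame,leqno]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\CSL}{\mathcal{CSL}}
\newcommand{\clsr}{\leftleftarrows}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sep}{\mathsf{sep}}
\newcommand{\Unit}{\mathsf{unit}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rej}{\mathit{rej}}

\spnewtheorem{claim2}{Claim}{\bfseries}{\itshape}

\title{Comparative concept similarity over Path Metrics: Undecidability for Graphs of Unbounded Diameter and Complete Geodesic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The logic $\CSL$ has a single modal connective, which says that an object is closer to one concept than to another. It is decidable when the distance is an arbitrary metric. We consider distances given by shortest paths, such as Hamming, edit, network and angular distance. We prove that the logic of \emph{every} class of connected, undirected, unweighted graphs of unbounded diameter is not recursively enumerable, so that it has neither an effective axiomatisation nor a decision procedure. The same holds for every class of compact geodesic spaces that contains a space with at least two points. If compactness is weakened to completeness, the logic is still undecidable. These results hold already for concept satisfiability with respect to inclusions without nested comparisons, and no nominals are used.
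\end{abstract}

\section{Introduction}

Sheremet, Tishkovsky, Wolter and Zakharyaschev \cite{STWZ05} introduced the logic $\CSL$ in order to reason about concepts that are defined by similarity. Its formula $A\clsr B$ denotes the objects $x$ with $d(x,A)<d(x,B)$. A knowledge base about biological sequences might for instance contain:
\begin{quote}
$Sample \sq (Globin \clsr Kinase)$
\end{quote}
The author of such a statement usually has a particular kind of distance in mind. Very often it is a \emph{path metric}: the distance between two objects is the length of a shortest chain of changes leading from one to the other. Hamming distance, edit distance and distance in a taxonomy are discrete examples. Distance in a colour cube and the angle between unit vectors are continuous ones. We ask whether $\CSL$ admits complete automated reasoning for any distance of this kind.

For abstract distances the picture is favourable. Satisfiability is EXPTIME-complete over finite distance spaces, symmetric or not \cite{STWZ05}. The logic of all metric spaces is EXPTIME-complete and finitely axiomatisable \cite{STWZ06,SWZ10}. Alenda, Olivetti and Schwind \cite{AOS09} give a direct axiomatisation and a terminating tableau calculus over \emph{minspaces}, in which the distance to a non-empty set is always attained. They raise the question of extending such results to symmetric minspaces and to other classes of models.

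Negative results are known for particular geometries. Encodings of Diophantine equations show that satisfiability over finite subspaces of Euclidean spaces is undecidable \cite{STWZ05}, and that the logics of the real line and of some other specific spaces are not recursively enumerable \cite{SWZ10}. These results leave open the possibility that the difficulty comes from the rigidity of those spaces. One could hope for a decision procedure over a flexible class, such as all graphs, all trees, the Hamming cubes of all dimensions, or all compact geodesic spaces.

We show that no such procedure exists. The logic of a class of graphs is not recursively enumerable as soon as the diameters are unbounded. The logic of a class of complete geodesic spaces is undecidable as soon as one of them has two points, and it is not recursively enumerable if the spaces are moreover compact. Nothing else is assumed about the class. Since graphs are symmetric minspaces, this sets a general limit to the programme of \cite{AOS09}.

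The proof needs formulas that can be satisfied along a single geodesic of an unknown space, and yet describe a correct computation in every space, however much it branches. Three ideas make this possible. First, over path metrics $\CSL$ can say that two families of balls do not overlap, and this bounds a \emph{sum} of distances. Second, we use such bounds to simulate a machine in such a way that every error produces a smaller unit of length; where the unit is least, the simulation is exact. Third, since we do not control the configuration found at that place, we use a machine that behaves correctly from an arbitrary configuration.

\section{The logic $\CSL$ over path metrics}\label{sec:logic}

Formulas are given by $A,B ::= V_i \mid \neg A \mid A\sqcap B \mid A\clsr B$, where the $V_i$ are propositional variables. The symbols $\sqcup,\top,\bot$ are the usual abbreviations. In a metric space $(\Delta,d)$ we put $d(x,Z)=\inf_{z\in Z}d(x,z)$, with $d(x,\emptyset)=\infty$.

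\begin{definition}[Model, logic of a class]
A \emph{model} over $(\Delta,d)$ assigns a subset of $\Delta$ to each variable. The Boolean connectives are interpreted as set operations, and $A\clsr B$ as $\{x\mid d(x,A)<d(x,B)\}$. For a class $\C$ of metric spaces, $L(\C)$ is the set of formulas true at every point of every model over a member of $\C$.
\end{definition}

When the model is fixed, we do not distinguish a formula from its extension. We write $A\preceq B$ for $\neg(B\clsr A)$, which holds at $x$ iff $d(x,A)\le d(x,B)$. The \emph{inclusion} $A\sq B$ abbreviates $\neg((A\sqcap\neg B)\clsr\bot)$ and says that $A\subseteq B$. It is \emph{flat} if $\clsr$ is not nested in $A$ or in $B$. Multiplying $d$ by a positive constant does not change the extension of any formula.

\begin{definition}[Path metrics]
A \emph{graph} is a connected undirected graph, finite or infinite, regarded as a metric space on its vertices: $d(x,y)$ is the least number of edges of a path from $x$ to $y$. A metric space is \emph{geodesic} if any two points $x,y$ are the endpoints of an isometric copy of the interval $[0,d(x,y)]$. It is \emph{non-trivial} if it has at least two points.
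\end{definition}

Our main result is the following. Its proof is completed in section~\ref{sec:term}.

\begin{theorem}[Undecidability over path metrics]\label{th:main}
\begin{enumerate}
\item If $\C$ is a class of graphs whose diameters have no finite upper bound, then $L(\C)$ is $\Pi^0_1$-hard, and hence not recursively enumerable.
\item If $\C$ is a class of compact geodesic spaces with a non-trivial member, then $L(\C)$ is $\Pi^0_1$-hard.
\item If $\C$ is a class of complete geodesic spaces with a non-trivial member, then $L(\C)$ is undecidable.
\end{enumerate}
These lower bounds hold already for the problem whether a finite set of flat inclusions forces a disjunction of variables to be empty.
\end{theorem}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item The logics of all finite graphs, of all finite trees, and of all Hamming cubes $\{0,1\}^n$ are $\Pi^0_1$-complete.
\item The logic of each of the following is not recursively enumerable: all graphs; the words over a non-empty finite alphabet with unit-cost edit distance; a non-trivial compact convex subset of a normed space; any non-empty family of spheres $S^n$, $n\ge1$, with angular distance.
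\item The logic of any non-empty class of non-zero Banach spaces is undecidable.
\end{enumerate}
\end{corollary}

\begin{proof}
Each class satisfies one of the hypotheses of theorem~\ref{th:main}. For the upper bound in (1), enumerate the finite countermodels.\qed
\end{proof}

Cosine distance is a continuous, strictly increasing function of the angle, so it gives the same logic as angular distance.

Part (1) of the theorem also applies to conditional logic \cite{Lewis73}. Let $A>B$ hold at $x$ when all the points of $A$ nearest to $x$ are in $B$. Over minspaces the connectives $>$ and $\clsr$ are interdefinable \cite{STWZ05}; in particular, $A\clsr B$ is equivalent to $((A\sqcup B)>\neg B)\sqcap\neg(A>\bot)$. Hence:

\begin{corollary}\label{cor:cond}
The logic of $>$ over a class of graphs of unbounded diameter is not recursively enumerable.
\end{corollary}

The hypothesis on diameters cannot be dropped, as a standard filtration shows.

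\begin{proposition}
For each $k$, the logic of all graphs of diameter at most $k$ is decidable.
\end{proposition}

\begin{proof}
Take a model and a formula with $n$ subformulas. Identify two vertices if they have the same distance to each subformula, and join two distinct classes if they have adjacent members. The quotient has diameter at most $k$ and at most $(k+2)^n$ vertices. Each subformula $A$ is a union of classes. Distances to $A$ do not increase in the quotient. They do not decrease either: for non-empty $A$, the original function $d(\cdot,A)$ is constant on classes, vanishes on $A$, and changes by at most one along an edge. By induction, the truth of all subformulas is preserved. So finitely many models need to be examined.\qed
\end{proof}

We now isolate the property of path metrics on which the proof rests.

\begin{definition}[Separation statement]
For Boolean formulas $A,C,B,D$, the statement $\Sep(A,C;B,D)$ holds in a model iff
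\[ d(a,C)+d(b,D)\le d(a,b)\qquad\text{for all }a\in A,\ b\in B. \]
A \emph{constraint} is a flat inclusion or a separation statement.
\end{definition}

Let $U,V$ be fresh variables. The \emph{geodesic translation} of $\Sep(A,C;B,D)$ consists of the flat inclusions
\[ A\sq\neg V\sqcap(C\preceq\neg U),\qquad B\sq\neg U\sqcap(D\preceq\neg V),\qquad U\sq\neg V. \]
In the \emph{graph translation}, the third is replaced by $U\sqcap(V\clsr\bot)\sq(\neg U\clsr V)$.

\begin{lemma}\label{lem:sep}
In a model over a geodesic space (resp.\ a graph), $\Sep(A,C;B,D)$ holds iff $U$ and $V$ can be interpreted so that its geodesic (resp.\ graph) translation holds.
\end{lemma}

\begin{proof}
``$\Leftarrow$'' Let $a\in A$ and $b\in B$, so that $a\notin V$ and $b\notin U$. Take a shortest path from $a$ to $b$. It suffices to find a point $z$ on it with $d(z,\neg U)=d(z,\neg V)=0$, for then
\[ d(a,C)+d(b,D)\le d(a,\neg U)+d(b,\neg V)\le d(a,z)+d(b,z)=d(a,b). \]
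In a geodesic space, let $z$ be the infimum, along the path, of the points outside $U$. Then $d(z,\neg U)=0$, and either $z=a$ or $z$ is a limit of points of $U\subseteq\neg V$. In a graph, let $z$ be the first vertex outside $U$. If $z\in V$, then $z\ne a$, and its predecessor $x\in U$ satisfies $1\le d(x,\neg U)<d(x,V)\le1$, which is impossible.

``$\Rightarrow$'' If $A$ is empty, take $U=\emptyset$ and $V=\Delta$. If $B$ is empty, take $U=\Delta$ and $V=\emptyset$. Otherwise all the numbers $d(a,C)$ and $d(b,D)$ are finite, and we put
\[ U=\bigcup_{a\in A}\{x\mid d(a,x)<d(a,C)\},\qquad V=\bigcup_{b\in B}\{y\mid d(b,y)<d(b,D)\}. \]
The separation statement gives $A\cap V=B\cap U=\emptyset$, and the first two inclusions follow. For $x\in U$ and $y\in V$, with centres $a$ and $b$, we have
\[ d(x,y)\ge \bigl(d(a,C)-d(a,x)\bigr)+\bigl(d(b,D)-d(b,y)\bigr)>0. \]
So $U\cap V=\emptyset$. In a graph the same inequality gives $d(x,y)\ge2$. Hence a shortest path from $x\in U$ to $V$ leaves $U$ strictly before it reaches $V$.\qed
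\end{proof}

\section{An Encoding of Doubling Machines}\label{sec:enc}

In this section we describe the runs of a simple kind of machine by constraints.

\begin{definition}[Doubling machine]
A \emph{doubling machine} $\D$ has finitely many states, registers and transitions. Registers take values in $[0,1]$. A transition has a source state, a target state, and one \emph{instruction} for each register. The instruction relates the old value $v$ to the new value $v'$ and is one of
\[ v'=v,\qquad v'=2v-b,\qquad v=2v'-b,\qquad \mathit{free}, \]
where $b\in\{0,1\}$ and $\mathit{free}$ imposes no condition.

A \emph{run} is an infinite sequence of states and register values, together with a transition leading from each term to the next. It may start anywhere. It is \emph{positive} if no register ever has value $0$.
\end{definition}

Fix a doubling machine $\D$. A \emph{label} is a pair consisting of a transition and one of $80$ colours. A label $f$ \emph{follows} a label $e$ if the transition of $f$ starts in the state where that of $e$ ends. For each label $e$ we use the following variables, called \emph{markers}:
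\begin{itemize}
\item $X_e,H_e,R_e,S_e$;
\item $Y_{ef}$ for each $f$ that follows $e$; we write $Y_e$ for $\bigsqcup_f Y_{ef}$;
\item $P_{ej},Q_{ej},P'_{ej},Q'_{ej},G_{ej}$ for each register $j$;
\item a marker $L$ for each use of the abbreviation $\Unit$ below.
\end{itemize}
For markers $A,B$ of label $e$, the abbreviation $\Unit(A,B)$ stands for the following constraints, where $f$ ranges over all labels:
\[ \Sep(A,L;\,R_e\sqcap X_f,Y_f),\qquad \Sep(B,R_e;\,S_e\sqcap X_f,Y_f),\qquad B\sq(S_e\preceq L). \]
The finite set of constraints $\Gamma_\D$ is given in fig.~\ref{fig:constraints}.

\begin{figure}[ht]
\[
\begin{array}{l@{\quad}l}
(K0) & (Z\preceq\top)\sq Z \quad\text{for every marker } Z\\[1ex]
(K1) & X\sq\neg Y\sqcap(Y\clsr\bot)\sqcap\neg P,\qquad Y_{ef}\sq X_f\sqcap(Y_f\preceq X)\\[1ex]
(K2) & X\sq(Z\preceq Y)\quad\text{for } Z\in\{H,P,Q,P',Q'\},\\
     & H\sq(R\preceq X),\qquad R\sq(S\preceq X),\qquad R\sqcup S\sq\bigsqcup_g X_g\\[1ex]
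(K3) & \Unit(P,Q),\qquad \Unit(P',Q')\\[1ex]
(K4) & \Sep(X,P';\,Y_{ef},Q_{fj}),\qquad \Sep(X,Q';\,Y_{ef},P_{fj})\\[1ex]
(K5) & \text{for } v'=v:\\
     & \quad X\sq(P\preceq P')\sqcap(P'\preceq P)\\
     & \text{for } v'=2v:\\
     & \quad P\sq(P'\preceq X),\quad Q\sq(G\preceq X),\quad \Sep(X,Q';G,Q'),\quad \Unit(Q',G)\\
     & \text{for } v'=2v-1:\\
     & \quad Q\sq(Q'\preceq X),\quad P\sq(G\preceq X),\quad \Sep(X,P';G,P'),\quad \Unit(G,P')\\
     & \text{for } v=2v'-b:\\
     & \quad\text{as for } v'=2v-b, \text{ exchanging } P \text{ with } P' \text{ and } Q \text{ with } Q'
\end{array}
\]
\caption{The constraints $\Gamma_\D$, for every label $e$, register $j$, and label $f$ following $e$. Omitted indices are $e$ and $j$, and $g$ ranges over all labels. In $(K5)$ we take the case given by the instruction of $e$ for $j$, and nothing if it is $\mathit{free}$.}\label{fig:constraints}
\end{figure}

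\begin{definition}[Station, stride]
In a model of $\Gamma_\D$, a \emph{station} is a pair $(x,e)$ with $x\in X_e$. Its \emph{stride} is $d(x,Y_e)$.
\end{definition}

By $(K0)$ all markers are closed sets, so by $(K1)$ every stride is positive and finite. A station represents one step of a run, and its stride is the local unit of length. Measured in this unit, the old value $v$ of a register is stored twice, as $d(x,P)=v$ and $d(x,Q)=1-v$. The markers $P',Q'$ store the new value in the same way. Constraint $(K1)$ provides a next station whose stride is at most the length of the step to it. Constraint $(K2)$ provides nearby stations in $R$ and $S$, which $\Unit(A,B)$ uses to keep $A$ and $B$ at least one stride apart. Thus $(K3)$ bounds the sum of the two stored distances from below. Constraints $(K4)$ and $(K5)$ give matching upper bounds, which copy and update the registers.

We first show that a periodic run can be laid out on a segment.

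\begin{theorem}[From runs to models]\label{th:build}
Suppose that $\D$ has a periodic positive run with rational values. Then $\Gamma_\D$ has a model with a station over every non-trivial geodesic space, and over every graph of sufficiently large diameter.
\end{theorem}

\begin{proof}
We first interpret the markers as finite subsets of $\mathbb{Q}$. Choose a period $2n$ of the run with $n\ge6$, and count time modulo $2n$. For $0\le t<2n$ let $x_t=\min(t,2n-t)$. This is a closed walk with steps of length $1$ that visits every integer of $[0,n]$. The colour of $t$ records $x_t$ modulo $40$ and whether $t<n$. Let $e_t$ be the label formed by this colour and the transition taken at time $t$. If $s\ne t$ and $e_s=e_t$, then $|x_s-x_t|\ge40$.

Choose $\sigma_t\in\{1,-1\}$ with $x_t+3\sigma_t\in[0,n]$. Time $t$ contributes a \emph{block} of points to the markers of label $e_t$. It puts $x_{t+1}$ into $Y_{e_te_{t+1}}$. Into each marker of the following table it puts the point $x_t+\sigma_t\theta$, where $v,v'$ are the values of the register concerned at times $t$ and $t+1$:
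\[
\begin{array}{c|cccccccc}
\text{marker} & \ X\ & \ H\ & \ R\ & \ S\ & \ P\ & \ Q\ & \ P'\ & \ Q'\\ \hline
\text{offset }\theta & 0&1&2&3&\ -v\ &\ 1-v\ &\ -v'\ &\ 1-v'
\end{array}
\]
The offset of $G$ is $2-2v$ for the instruction $v'=2v$, and $-2v$ for $v'=2v-1$. For the converse instructions exchange $v$ and $v'$. In every use of $\Unit(A,B)$, the offsets of $A$ and $B$ are then $\alpha$ and $\alpha+1$ for some $\alpha\in[-2,1]$. We give its marker $L$ the offset $2\alpha-1$. The markers contain no other points.

Each block lies within distance $5$ of its point $x_t$. So it has diameter at most $10$, and distinct blocks with the same label are at least $30$ apart. In particular all strides equal $1$, and $(K0)$, $(K1)$, $(K2)$ and the inclusions displayed in $(K5)$ can be read off the offsets. Here $X\sq\neg P$ holds because the run is positive. The points of $R$ and $S$ carry stations because they are integers in $[0,n]$.

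It remains to check the separation statements and the inclusion in $\Unit$. If the two points $a,b$ of a separation statement come from different blocks, its left side is at most $20$ and its right side at least $30$. Within one block, we have equality in each case:
\begin{itemize}
\item In $\Unit(A,B)$, let $a\in A$ and $b\in B$ be the points of the block. Then $d(a,L)=d(b,R)=1-\alpha$ and $d(a,R)=d(b,S)=d(b,L)=2-\alpha$. This gives all three constraints.
\item In $(K4)$, the two summands are $v'$ and $1-v'$, and $|x_t-x_{t+1}|=1$.
\item In $(K5)$, the point of $Q'$ (resp.\ $P'$) lies between those of $X$ and $G$. The converse instructions are symmetric.
\end{itemize}

Now $(K0)$ holds for finite sets in any metric space, and the other constraints depend only on distances between the chosen points. So they hold in every metric space containing a rescaled copy of this finite subset of $\mathbb{Q}$. A non-trivial geodesic segment contains such a copy. After clearing denominators, so does every sufficiently long shortest path in a graph.\qed
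\end{proof}

For the converse direction the markers are arbitrary closed sets, and nothing is known about their position.

\begin{theorem}[From models to runs]\label{th:extract}
Suppose that $\Gamma_\D$ has a model with a station over a complete metric space. Then $\D$ has a run. If the space is a graph or is compact, then $\D$ has a positive run.
\end{theorem}

Fix such a model and let $0\le\eps\le1$. Call a station $(x,e)$ \emph{$\eps$-good} if its stride is at most $1$ and every station $(r,f)$ with $d(x,r)\le13$ has stride at least $1-\eps$. We show that good stations compute with small errors, and then that a suitable rescaling provides many of them.

We shall use the following consequence of the triangle inequality:
\begin{equation}\label{eq:dbl}
\text{if } A\sq(B\preceq X) \text{ holds and } x\in X, \text{ then } d(x,B)\le2\,d(x,A).
\end{equation}
Indeed, each $a\in A$ gives $d(x,B)\le d(x,a)+d(a,X)\le2\,d(x,a)$.

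\begin{claim2}\label{cl:unit}
Let $(x,e)$ be $\eps$-good and let $\Unit(A,B)$ be among the constraints of label $e$. If $a\in A$ and $b\in B$ are within distance $4$ of $x$, then $d(a,b)\ge1-\eps$.
\end{claim2}

\begin{proof}
By $(K2)$ and \eqref{eq:dbl}, we have $d(x,R)\le2$ and $d(x,S)\le4$. Hence $d(a,R)\le6$ and $d(b,S)\le8$, and these two infima can be taken over points within distance $13$ of $x$. By $(K2)$ each such point of $R$ or $S$ carries a station, whose stride is at least $1-\eps$. The separation statements of $\Unit(A,B)$ therefore give
\[ d(a,L)+1-\eps\le d(a,R),\qquad d(b,R)+1-\eps\le d(b,S). \]
In particular $d(a,L)$ is finite. Put $\delta=d(a,b)$. Since $d(b,S)\le d(b,L)$,
\begin{align*}
d(a,L)+2(1-\eps) &\le d(a,R)+1-\eps \le \delta+d(b,R)+1-\eps\\
 &\le \delta+d(b,S)\le\delta+d(b,L)\le2\delta+d(a,L).
\end{align*}
Thus $\delta\ge1-\eps$.\qed
\end{proof}

A \emph{track} is a sequence of stations $(x_t,e_t)$ such that $e_{t+1}$ follows $e_t$, $x_{t+1}\in Y_{e_te_{t+1}}$ and $d(x_t,x_{t+1})\le1$. The \emph{value} of register $j$ at time $t$ is $d(x_t,P_{e_tj})$.

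\begin{claim2}\label{cl:track}
Let $(x_t,e_t)_{0\le t\le T}$ be a track of $\eps$-good stations. All its values lie in $[0,1]$. For $1\le t<T$, the values at times $t$ and $t+1$ satisfy the equations of the transition of $e_t$ with error at most $6\eps$.
\end{claim2}

\begin{proof}
Fix a register. Let $p_t,q_t,p'_t,q'_t$ be the distances from $x_t$ to its markers $P,Q,P',Q'$ of label $e_t$. They are at most $1$ by $(K2)$. By $(K3)$, claim~\ref{cl:unit} and the triangle inequality,
\begin{equation}\label{eq:low}
p_t+q_t\ge1-\eps,\qquad p'_t+q'_t\ge1-\eps.
\end{equation}
For $t<T$, constraint $(K4)$ gives $p'_t+q_{t+1}\le1$ and $q'_t+p_{t+1}\le1$. Together with \eqref{eq:low}, these yield
\begin{equation}\label{eq:up}
p'_t+q'_t\le1+\eps,\qquad p_{t+1}+q_{t+1}\le1+\eps,\qquad |p_{t+1}-p'_t|\le\eps.
\end{equation}
Let now $1\le t<T$, and omit the index $t$. Both $p+q$ and $p'+q'$ are within $\eps$ of $1$. By the last inequality of \eqref{eq:up}, it suffices to show that $(p,p')$ satisfies the instruction with error at most $4\eps$.
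\begin{itemize}
\item $v'=v$. Here $(K5)$ gives $p'=p$.
\item $v'=2v$. By \eqref{eq:dbl}, $p'\le2p$ and $d(x,G)\le2q\le2$. Let $g\in G$ with $d(x,g)\le3$. Any point of $Q'$ within distance $1$ of $g$ is within distance $4$ of $x$. So claim~\ref{cl:unit} gives $d(g,Q')\ge1-\eps$, and $\Sep(X,Q';G,Q')$ gives $q'+1-\eps\le d(x,g)$. Taking the infimum over $g$, we get $q'+1-\eps\le2q$. Since $q'\ge1-\eps-p'$ and $q\le1+\eps-p$, we conclude that $2p-4\eps\le p'\le2p$.
\item $v'=2v-1$. The same argument gives $q'\le2q$ and $p'+1-\eps\le2p$. Hence $2p-1-3\eps\le p'\le2p-1+\eps$.
\item $v=2v'-b$. Exchange primed and unprimed symbols in the last two cases.\qed
\end{itemize}
\end{proof}

\begin{proof}[Theorem \ref{th:extract}]
We begin with an observation. If $(x,e)$ is a station and $y\in Y_e$, then $y\in Y_{ef}$ for some $f$ following $e$, and by $(K1)$
\begin{equation}\label{eq:next}
(y,f) \text{ is a station of stride at most } d(x,y).
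\end{equation}

\emph{Graphs and compact spaces.} Some station has least stride. In a graph this holds because strides are positive integers. In a compact space it holds because there are finitely many labels, each $X_e$ is compact, and $d(\cdot,Y_e)$ is continuous on it. In both cases distances to non-empty closed sets are attained.

Rescale the metric so that the least stride is $1$; this preserves all constraints. Start at a station of stride $1$, and repeatedly move from $(x,e)$ to a nearest point of $Y_e$. By \eqref{eq:next} we obtain an infinite track of $0$-good stations. By claim~\ref{cl:track}, its transitions and values from time $1$ onwards form a run. The run is positive because each $P_{ej}$ is closed and disjoint from $X_e$.

\emph{Complete spaces.} A least stride need not exist, so we use the point-selection argument familiar from Ekeland's principle \cite{Ekeland74}. Fix an integer $T\ge2$, and put $\eps=1/T$ and $\lambda=1-\eps/2$. We claim that there is a station $(x,e)$, of stride $\ell$ say, such that all stations within distance $2(T+13)\ell$ of $x$ have stride at least $\lambda\ell$.

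Otherwise there are stations $(z_i,f_i)$, with strides $\ell_i$, such that $\ell_{i+1}<\lambda\ell_i$ and $d(z_i,z_{i+1})\le2(T+13)\ell_i$ for all $i$. The sequence $(z_i)$ is Cauchy and has a limit $z$. Some label $f$ occurs infinitely often. Then $z\in X_f$ and $d(z,Y_f)=0$, whereas strides are positive. This proves the claim.

Rescale so that $\ell=\lambda$. All stations within distance $T+13$ of $x$ now have stride at least $\lambda^2\ge1-\eps$. Since $\ell<1$, \eqref{eq:next} gives a track $(x_t,e_t)_{0\le t\le T}$ starting at $(x,e)$, all of whose steps and strides are less than $1$. Each $x_t$ is within distance $T$ of $x$, so its stations are $\eps$-good, and claim~\ref{cl:track} applies with error $6/T$.

We have such a track for every $T$. There are finitely many labels and the values lie in $[0,1]$. By a diagonal argument, there is a sequence of $T$'s along which, for each $t\ge1$, the label $e_t$ is eventually constant and the values at time $t$ converge. The limits satisfy the equations exactly, and so form a run.\qed
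\end{proof}

\section{Termination of Doubling Machines}\label{sec:term}

The run produced by theorem~\ref{th:extract} may begin in any state and with any register values. We therefore need machines whose behaviour is under control from every configuration. We follow Hooper's idea \cite{Hooper66} (see also \cite{KO08}) of interrupting every loop by a recursive call that starts the computation afresh. The coding of stacks by real numbers is standard in the study of piecewise affine systems \cite{BBKPT01}. We give a complete proof, since we need the three properties below for one and the same machine.

Let $M$ be a deterministic two-counter machine, started in state $q_0$ with both counters zero. A step changes each counter by at most one. It has two final states $\acc$ and $\rej$, different from $q_0$, in which it idles. We use two classical facts, which follow from the simulation of Turing machines by counter machines \cite{Minsky67}: the set of machines that accept is $\Sigma^0_1$-complete, and no decidable set contains all machines that accept and none that reject.

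\begin{theorem}\label{th:machine}
From $M$ one can compute a doubling machine $\D_M$ such that:
\begin{enumerate}
\item if $M$ accepts, then $\D_M$ has a periodic positive run with rational values;
\item if $\D_M$ has a positive run, then $M$ accepts;
\item if $M$ rejects, then $\D_M$ has no run.
\end{enumerate}
\end{theorem}

We first describe a program, shown in fig.~\ref{fig:program}. It has stacks $K_0,K_1,C_1,C_2$ and a control stack. Each holds a finite or infinite binary word. The \emph{height} $h(K)\le\infty$ of a stack is its number of leading $1$'s. The counters of $M$ are represented by $h(C_1)$ and $h(C_2)$.

A call pushes on the control stack a record of fixed length, containing the call site and the caller's variable $q$. A return pops a record and resumes accordingly. The program \emph{aborts} if this record does not name a site at which the returning procedure is called. It also aborts if it reads an empty stack or cannot pop a required symbol.

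\begin{figure}[ht]
\noindent\textbf{Main.} Repeat forever: \emph{tick}; call $\Sim_0$; abort unless the result is $\acc$.

\medskip
\noindent\textbf{Procedure} $\Sim_i$, for $i\in\{0,1\}$.
\begin{enumerate}
\item If $K_i$ begins with $0$, return $q_0$. Otherwise pop $1$ from $K_i$, push $0$ on each of $K_{1-i},C_1,C_2$, and set $q:=q_0$.
\item While $K_i$ begins with $1$: move a $1$ from $K_i$ to $K_{1-i}$; perform one step of $M$ on $q,C_1,C_2$; abort if $q=\rej$; call $\Sim_{1-i}$.
\item While $K_{1-i}$ begins with $1$: call $\Sim_{1-i}$; move a $1$ from $K_{1-i}$ to $K_i$; pop a $1$ from each of $C_1,C_2$ that begins with $1$.
\item Pop $0$ from each of $K_{1-i},C_1,C_2$; push $1$ on $K_i$; return $q$.
\end{enumerate}
\caption{The program for $M$. The instruction \emph{tick} does not affect the stacks. The results of the calls in lines 2 and 3 are ignored.}\label{fig:program}
\end{figure}

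The \emph{budget} of a call of $\Sim_i$ is the value of $h(K_i)$ when the call is made.

\begin{claim2}\label{cl:call}
\begin{enumerate}
\item A call with finite budget $n$ returns or aborts. If it returns, all stacks are restored, and the result is the state of $M$ after $\max(n-1,0)$ steps. It does return if $M$ does not reject and $K_i$ begins with $1^n0$.
\item A call with infinite budget does not return.
\item If $M$ rejects at step $N$, every call with budget greater than $N$, finite or not, aborts.
\end{enumerate}
\end{claim2}

\begin{proof}
We prove (1) by induction on $n$, the case $n=0$ being immediate. For $n>0$, each inner call is made when $K_{1-i}$ begins with $1^m0$ for some $m<n$, so the induction hypothesis applies to it. Unless the program aborts, line 2 thus performs the first $n-1$ steps of $M$. The counters are then at most $n-1$. The $n-1$ iterations of line 3 clear them and move the $1$'s back, and line 4 undoes line 1. If $K_i$ begins with $1^n0$, the only possible cause of abortion is that $M$ reaches $\rej$, in this call or in an inner one.

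With an infinite budget, the inner calls still have finite budgets, so line 2 simulates $M$ forever or until the program aborts. This gives (2). With any budget greater than $N$, the simulation reaches step $N$ unless it has aborted earlier. This gives (3).\qed
\end{proof}

\begin{claim2}\label{cl:mortal}
If $M$ rejects, the program has no infinite execution, whatever the initial program point, value of $q$ and stack contents.
\end{claim2}

\begin{proof}
Let $M$ reject at step $N$, and suppose that there is an infinite execution. By claim~\ref{cl:call}, every call made during it has budget at most $N$, returns a result other than $\acc$, and restores the stacks. We regard each such call as a single step. Control never reaches Main, since Main would abort after at most one call.

What remains are the activations of procedures that were not called during the execution. These are the initial one and those resumed from records initially on the control stack. Consider such an activation of $\Sim_i$. It cannot stay in line 2 forever, since the budgets of its successive calls increase. It cannot stay in line 3 forever, since those budgets are finite and decrease. So it returns. Hence there is an infinite sequence of such activations, each resumed when the preceding one returns.

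Suppose that one of them, an activation of $\Sim_i$, is resumed with $h(K_{1-i})=n$. If $n\ge2$, it makes a further call, with budget at least $n-1$, whether it is resumed in line 2 or in line 3. Therefore $n\le N+1$. Before it returns, line 3 moves at least $n$ symbols $1$ onto $K_i$, and line 4 adds another. The next activation is one of $\Sim_{1-i}$, and it is resumed with $h(K_i)\ge n+1$. So the numbers $n$ increase strictly along the sequence and are bounded by $N+1$, a contradiction.\qed
\end{proof}

\begin{proof}[Theorem \ref{th:machine}]
We represent each stack by a register. A value $v\in[0,1]$ denotes a finite or infinite word $w(v)$, given by
\[
w(v)=\begin{cases}0\,w(4v)&\text{if } v\le 1/4,\\ 1\,w(4v-3)&\text{if } v\ge3/4,\\ \text{the empty word}&\text{otherwise.}\end{cases}
\]
Two consecutive instructions $v=2v'-b$ map $v$ to $(v+3b)/4$, and so push $b$. Two consecutive instructions $v'=2v-b$ can be carried out within $[0,1]$ iff $w(v)$ begins with $b$, and then they pop $b$. To read a stack, the machine guesses $b$, pops it and pushes it back; a wrong guess cannot be continued. The program point, the variable $q$, the result and the record being transferred are kept in the state. The instruction \emph{tick} is a single transition. Apart from finitely many initial transitions, every run then describes an infinite execution of the program.

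We add a sixth register, the \emph{timer}. Its instruction is $\mathit{free}$ in the tick transition and $v'=2v$ in all the others. This defines $\D_M$.

(1) Let $M$ accept in $n$ steps. Start Main with $K_0=1^{n+1}0$ and the other stacks empty. Represent the empty word by $1/2$, and the other finite words by the values obtained from $1/2$ by pushing. By claim~\ref{cl:call}, each round of Main restores the stacks, and hence their values. All values, including intermediate ones, are rationals in $(0,1)$. If a round takes $m$ transitions, let each tick set the timer to $2^{-m}$. This gives the required run.

(2) A positive timer cannot be doubled forever within $[0,1]$. So a positive run contains infinitely many ticks. Between two consecutive ticks, Main calls $\Sim_0$ and the call returns $\acc$. By claim~\ref{cl:call}, $M$ accepts.

(3) This follows from claim~\ref{cl:mortal}.\qed
\end{proof}

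We can now prove the main result.

\begin{proof}[Theorem \ref{th:main}]
Given $M$, replace each separation statement of $\Gamma_{\D_M}$ by its translation, with its own fresh variables. Use the graph translation in case (1), and the geodesic translation in cases (2) and (3). Let $F_M$ be the conjunction of the resulting flat inclusions and of $\bigsqcup_eX_e$. It is computable from $M$. By lemma~\ref{lem:sep}, $F_M$ is satisfiable over a member of $\C$ iff $\Gamma_{\D_M}$ has a model with a station over that space.

If $M$ accepts, then in all three cases $F_M$ is satisfiable over a member of $\C$, by theorems \ref{th:machine}(1) and \ref{th:build}.

Conversely, let $F_M$ be satisfiable over a member of $\C$. In cases (1) and (2), theorem~\ref{th:extract} gives a positive run, so $M$ accepts by theorem~\ref{th:machine}(2). Thus $\neg F_M\in L(\C)$ iff $M$ does not accept, and $L(\C)$ is $\Pi^0_1$-hard. In case (3), theorem~\ref{th:extract} gives a run, so $M$ does not reject by theorem~\ref{th:machine}(3). The set $\{M\mid\neg F_M\notin L(\C)\}$ then contains all machines that accept and none that reject. It is therefore undecidable, and so is $L(\C)$.\qed
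\end{proof}

The formula $F_M$ depends only on the kind of space, and not on the class $\C$. So the proof shows more. If $\C$ is a class of graphs of unbounded diameter, then every set of formulas between the logic of all graphs and $L(\C)$ is $\Pi^0_1$-hard. For example, an effective calculus that is sound for Hamming cubes must fail to derive some formula that is valid in all graphs.

\section{Conclusion}

We have shown that $\CSL$ has no effective axiomatisation over any class of graphs of unbounded diameter, or over any class of compact geodesic spaces with a non-trivial member. It is undecidable over any class of complete geodesic spaces with a non-trivial member. Calculi like those of \cite{AOS09} therefore cannot be turned into decision procedures for these distances, even for flat knowledge bases.

It matters that the domain contains the intermediate points of shortest paths. Aguilera-Ventura, Herzig, Liu and Lorini \cite{AHLL23} prove that Lewis's logics VC and VCU are complete for Hamming distance when infinitely many atoms are available. There the set of worlds is part of the model, whereas corollaries \ref{cor:examples} and \ref{cor:cond} apply to whole cubes. Encodings by distance comparisons along a geodesic also appear in \cite{COS26}, which studies model checking for metric extensions of monadic second-order logic.

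Several questions remain. For complete geodesic spaces that are not compact we have proved only undecidability. For the real line this is weaker than the result of \cite{SWZ10}, and we do not know whether the logic of all complete geodesic spaces is recursively enumerable. Completeness is used to prevent the stride from shrinking to zero, so the proof does not cover the class of all geodesic spaces. Nor does it cover directed graphs, which are the natural path models in the non-symmetric setting of \cite{AOS09}.

\end{document}
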